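# Global Contrasts for Blind Separation of Sources based on Finitely Many Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pham's separation criterion replaces the entropy of each output by a sum over finitely many quantile spacings. It was known to be a local contrast under suitable conditions, and a global one when it reduces to the range. We show that it is a global contrast on every sufficiently fine symmetric grid of quantile levels, provided that at most one source is Gaussian and the densities satisfy a regularity condition of bounded variation type. Two cases are covered: densities vanishing at both ends of their support, with a grid avoiding the levels 0 and 1, and bounded sources, with a grid containing these levels. No moment is required. The fineness needed depends on the set of source shapes, but not on the number of sources. In the first case we deduce consistency of the empirical criterion on a fixed grid. We also show that exactly two symmetric grids, $\{0,1\}$ and $\{0,\frac12,1\}$, give a global contrast for all bounded sources having a unique interior median.

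**Index Terms**

Separation of sources. Global contrast. Entropy power inequality. Independent component analysis. Order statistics. Quantile.

## I. INTRODUCTION

Blind separation aims at recovering a vector $\mathbf S$ of $K$ independent sources from $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is an unknown invertible matrix. A matrix $\mathbf B$ is *separating* if $\mathbf{BA}$ is a permuted diagonal matrix. A criterion is a *global contrast* if its global minimizers are exactly the separating matrices. The mutual information of the outputs is the standard example, when at most one source is Gaussian [1].

Pham [11] discretized the mutual information into a criterion $C_d$ which uses only $L$ quantiles of each output and can therefore be estimated from order statistics. He gave conditions under which $\mathbf A^{-1}$ is a local minimum of $C_d$. He obtained the global property for the range of bounded sources, which corresponds to $L=2$, and left it open for other grids. The convergence of $C_d$ to the mutual information does not settle the question. The neighborhood in which the local analysis applies depends on the grid, so a better minimizer might approach $\mathbf A^{-1}$ as the grid is refined without ever reaching it.

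Later work has mostly dealt with the range or with other criteria. The range contrast has no spurious local optimum [13], [18], and support based criteria extend to dependent sources [3]. Spacing estimates of the entropy are used in [8]. Global identification is known for the log-concave likelihood [16] and, since 2026, for the Wasserstein distance to the Gaussian law [6], [7]. The latter is also computed from order statistics. It needs no density, but it uses the whole quantile function and requires whitening, hence finite variances. Its consistency is proved in [7] under moments of order greater than four, and [6] gives a separation margin for strongly log-concave sources. We know of no global result for $C_d$ itself beyond the range.

Our main result, Proposition 2, provides one. For the regular sources of Section II, at most one of them Gaussian, the discretized entropy satisfies an entropy power inequality on every sufficiently fine grid. There is no discretization error in this inequality, and it has a positive remainder proportional to the contamination of the output. The constants depend on the finite set of source shapes and not on $K$, and tails as heavy as those of the Cauchy law are allowed. Section IV determines which symmetric grids work for bounded sources without regularity assumptions. Section V treats the empirical criterion.

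All proofs are collected in the appendix. We write $F$, $f$, $Q$ and $H$ for the distribution function, density, quantile function and Shannon entropy, and $\Phi,\varphi$ for the standard normal distribution function and density.

## II. METHOD

A *grid* $U$ is a set of levels $u_1<\dots<u_L$ in $[0,1]$. Put $u_0=0$, $u_{L+1}=1$ and $h_l=u_l-u_{l-1}$. The intervals $[u_{l-1},u_l]$ are the *cells*, and $h=\max_{1\le l\le L+1}h_l$ is the *mesh*. The grid is *symmetric* if $u_l=1-u_{L+1-l}$. The criterion of [11] is

$$C_d(\mathbf B)=\sum_{i=1}^K H_U[(\mathbf{BX})_i]-\ln|\det\mathbf B|,\qquad H_U(Y)=\sum_{l=2}^L\frac{h_l}{u_L-u_1}\ln\frac{Q_Y(u_l)-Q_Y(u_{l-1})}{h_l},\tag{2.1}$$

where $Q_Y(0)$ and $Q_Y(1)$ are the ends of the support. Let $N_U=\exp(2H_U)$, with $N_U(0)=0$. If the grid is symmetric and $Q_{S_j}$ is continuous at its points, then $N_U(wS_j)=w^2N_U(S_j)$ for all real $w$, so $C_d$ takes the same value at all separating matrices. Denote by $\mathbf w_i=(w_{ij})_j$ the rows of $\mathbf{BA}$. Hadamard's inequality then gives

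$$C_d(\mathbf B)-C_d(\mathbf A^{-1})\ge\sum_{i=1}^K\Big\{H_U(\mathbf w_i\mathbf S)-\frac12\ln\sum_{j=1}^KN_U(w_{ij}S_j)\Big\}.\tag{2.2}$$

This reduction of the contrast property to a superadditivity inequality is standard [12].

We call a law *regular* if it satisfies three conditions.

1. Its density is positive on an open interval and zero elsewhere. With $q=Q'$, the function $\ln q$ is locally absolutely continuous on $(0,1)$.
2. With $k=(\ln q)'$, the function $\gamma(u)=u(1-u)k(u)$ has bounded variation on $(0,1)$.
3. At each end of $(0,1)$, either $\gamma$ has a nonzero limit or $q$ has a finite positive limit.

The function $\gamma$ equals $-F(1-F)f'/f^2$ evaluated at $Q(u)$. Its boundedness is the classical condition of Csörgő and Révész [4]. We consider two cases.

**Case (a).** The grid has $0<u_1$ and $u_L<1$. The densities are regular and tend to zero at both ends of their support, which may be finite or infinite. We put $|U|=h\ln\frac1{u_1(1-u_L)}$.

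**Case (b).** The grid has $u_1=0$ and $u_L=1$. The densities are regular and have bounded support. We put $|U|=h$.

In both cases $|U|\ge h$, and $|U|\to0$ for equally spaced grids as $L\to\infty$. Case (a) includes the Gaussian, logistic, Laplace, lognormal, Student and Cauchy laws, and finite Gaussian mixtures. Case (b) includes all beta laws, among them the uniform law and the law of a sinusoid with uniform phase. In these examples $\gamma$ is piecewise smooth, and is bounded and monotone near each end.

Since variances may be infinite, we measure the *contamination* of an output $\mathbf{wS}$ through entropy powers:

$$t(\mathbf w)=1-\frac{\max_jw_j^2e^{2H(S_j)}}{\sum_jw_j^2e^{2H(S_j)}}.$$

It vanishes if and only if $\mathbf w$ has a single nonzero entry.

## III. THE GLOBAL CONTRAST PROPERTY

### A. The effect of an independent perturbation

If $Z$ is independent of $S$, then $H(S+Z)-H(S)$ is the mutual information between $Z$ and $S+Z$. We need a substitute for this identity in which the discretization causes only a relative error. Let $F$ be the distribution function of $S$, and put

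$$y_l=Q_{S+Z}(u_l),\qquad V_l=F(y_l-Z),\qquad P_l=V_l-V_{l-1},$$

with $V_0=0$ and $V_{L+1}=1$. Thus $\mathrm EV_l=u_l$ and $\mathrm EP_l=h_l$. Define

$$\ell(x,p)=x\ln(x/p)-x+p\ge0,\qquad m_l=\mathrm E\,\ell(P_l,h_l),$$

with $m_l=0$ if $h_l=0$. The sum of the $m_l$ is the mutual information between $Z$ and the index of the cell in which $S+Z$ falls.

**Proposition 1:** *Let $S$ be as in case (a) or (b). For every sufficiently small $\eta>0$ there is $\delta>0$ with the following property. For all grids of that case with $h\le\delta$, and all $Z$ independent of $S$ (and bounded, in case (b)),*

$$H_U(S+Z)-H_U(S)\ge(1-2\eta)\sum_{l=2}^Lm_l+\frac\eta2\sum_{l=1}^{L+1}m_l.\tag{3.1}$$

The threshold $\delta$ does not depend on $Z$. We may therefore take for $Z$ the contribution of any number of other sources.

### B. The case of a fine grid

**Proposition 2:** *Fix case (a) or (b), and a finite set $\mathcal F$ of laws allowed in that case. There are constants $\delta,c>0$, depending only on $\mathcal F$ and the case, with the following property. Let $K\ge2$ be arbitrary. Let $S_1,\dots,S_K$ be independent, each with a law in $\mathcal F$ up to an invertible affine map, and at most one of them Gaussian. Then for every grid of that case with $|U|\le\delta$ and every $\mathbf w\neq\mathbf 0$,*

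$$N_U\Big(\sum_jw_jS_j\Big)\ge e^{2c\,t(\mathbf w)}\sum_jN_U(w_jS_j).\tag{3.2}$$

*If the grid is also symmetric, then for every invertible $\mathbf B$,*

$$C_d(\mathbf B)-C_d(\mathbf A^{-1})\ge c\sum_{i=1}^Kt(\mathbf w_i),\tag{3.3}$$

*and $C_d$ is a global contrast.*

For a given source vector one simply takes for $\mathcal F$ the laws of its components. Adding further non-Gaussian sources of the same shapes does not require a finer grid. In case (a), the criterion ignores a fixed fraction of each tail and still identifies the sources exactly.

### C. Discussion of the assumptions

The vanishing of the densities in case (a) cannot be dropped. For two uniform sources and a symmetric grid with $u_1>0$, the matrix $\mathbf A^{-1}$ is a saddle point of $C_d$ [11, Appendix A]. The dependence of $\delta$ on $\mathcal F$ is also unavoidable, by Proposition 4 below. The logarithm in the definition of $|U|$ is needed as well.

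**Proposition 3:** *There are symmetric grids with $u_1>0$, with arbitrarily small mesh and with $|U|$ equal to a fixed constant, for which $C_d$ is not a global contrast for some number of Student sources with three degrees of freedom.*

Our proof does not give a numerical value of $\delta$. It also does not cover a density with a jump at an end of its support when some source is unbounded.

## IV. A GLOBAL CONTRAST BASED ON THE SUPPORT AND THE MEDIAN

The range is a global contrast for all nondegenerate bounded sources [11, Proposition 4]. Exactly one other symmetric grid has essentially the same generality. We call a median *interior* if it lies strictly between the ends of the support.

**Proposition 4:**

*(i) Let $U=\{0,\frac12,1\}$. For every $K$ and all independent bounded sources, each having a unique interior median, $C_d$ is a global contrast.*

*(ii) Let $U$ be any symmetric grid other than $\{0,1\}$ and $\{0,\frac12,1\}$. There are two independent bounded regular sources, with densities vanishing at both ends of their support, for which no separating matrix minimizes $C_d$.*

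In part (i), each output enters through the product of the distances from its median to its two extremes. The proof uses independence only to ensure that the support of $\mathbf S$ contains the corners of its bounding box. Part (i) thus holds for dependent sources with this property, in the spirit of [3].

## V. THE EMPIRICAL CRITERION

Suppose that $n$ independent copies of $\mathbf X$ are observed. Let $n_l$ be the integer nearest to $(n+1)u_l$, with $n$ large enough for the $n_l$ to be distinct elements of $\{1,\dots,n\}$. Write $Y_{(i)}$ for the order statistics of an output $Y$. Up to a constant, the empirical criterion $\hat C_d$ of [11] is (2.1) with $H_U$ replaced by

$$\hat H(Y)=\sum_{l=2}^L\frac{n_l-n_{l-1}}{n_L-n_1}\ln\frac{Y_{(n_l)}-Y_{(n_{l-1})}}{(n_l-n_{l-1})/n}.$$

**Proposition 5:** *Under the assumptions of Proposition 2 in case (a), fix a symmetric grid with $|U|\le\delta/2$. There is a constant $C$, depending only on $\mathcal F$ and $U$, such that for every $s>0$ the following holds with probability at least $1-e^{-s}$. Every invertible $\mathbf B$ with $\hat C_d(\mathbf B)\le\hat C_d(\mathbf A^{-1})$ satisfies*

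$$\frac1K\sum_{i=1}^Kt(\mathbf w_i)\le C\sqrt{\frac{K+s}{n}}.$$

The mean contamination of a global minimizer therefore tends to zero whenever $K/n\to0$, with a fixed number of order statistics per output and no moment assumption. We do not claim that this rate is optimal, nor that a local search finds the global minimizer.

## APPENDIX

### A. The second variation of the discretization error

Fix a regular law. Put $M=\sup|\gamma|$ and $g(u)=uk(u)$. The function $g$ has bounded variation on $(0,b]$ for each $b<1$, and $g(0+)=\gamma(0+)$. We also have

$$|\ln q(u)-\ln q(u')|\le M\Big|\ln\frac u{1-u}-\ln\frac{u'}{1-u'}\Big|.\tag{A.1}$$

In particular $H=\int_0^1\ln q$ is finite. If $q$ is integrable near $0$, then so is $(uq)'=(1+g)q$. In that event $uq(u)$ has a limit at $0$, and this limit must be zero.

For a cell $[a,b]$, write $d=b-a$, let $\bar q$ be the mean of $q$ over the cell, and define

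$$D(a,b)=d\ln\bar q-\int_a^b\ln q\ \ge0,\qquad\alpha=1-\frac{q(a)}{\bar q},\qquad\beta=\frac{q(b)}{\bar q}-1.$$

Then $\partial_aD=\alpha+\ln(1-\alpha)$ and $\partial_bD=\beta-\ln(1+\beta)$. The second derivative of $D$ along a line with direction $(x,y)$ is, almost everywhere on the line,

$$D''=\alpha k(a)x^2+\beta k(b)y^2-(\alpha x+\beta y)^2/d.\tag{A.2}$$

An endpoint equal to $0$ or $1$ is always held fixed, and its terms are omitted.

Let $v_1<\dots<v_L$ be a grid of case (a) or (b), with $v_0=0$ and $v_{L+1}=1$. Let $\xi_l$ be real numbers, with $\xi_l=0$ whenever $v_l\in\{0,1\}$, and put

$$\chi^2=\sum_l\frac{(\xi_l-\xi_{l-1})^2}{v_l-v_{l-1}},$$

the sum being over all cells of positive length. Denote by $D_l''$ the expression (A.2) for the cell $[v_{l-1},v_l]$ and $(x,y)=(\xi_{l-1},\xi_l)$.

**Lemma 1:** *For every $\eta>0$ there are $\delta_1>0$ and $C$, depending only on $\eta$ and the law, such that $\sum_{l=2}^LD_l''\ge-C\chi^2$ for all grids, and $\sum_{l=2}^LD_l''\ge-\eta\chi^2$ for all grids of mesh at most $\delta_1$.*

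*Proof.* The Cauchy–Schwarz inequality gives $x^2\le a(1-a)\chi^2$ and $y^2\le b(1-b)\chi^2$. For $0<a<b<1$ it also gives

$$\frac{(bx-ay)^2}{abd}=\frac{x^2}a+\frac{(y-x)^2}d-\frac{y^2}b\le\chi^2.$$

*Step 1: a general bound.* Let $0<a<b<1$. Integration by parts shows that the $q$-weighted mean of $g$ over the cell is $\bar g=(a\alpha+b\beta)/d$. Comparing coefficients, we can rewrite (A.2) as

$$D''=\alpha\beta\frac{(bx-ay)^2}{abd}+\alpha[g(a)-\bar g]\frac{x^2}a+\beta[g(b)-\bar g]\frac{y^2}b.\tag{A.3}$$

Let $\omega$ be the oscillation of $g$ on the cell and $s$ the supremum of $|g|$ there. Then $(u/b)^s\le q(u)/q(b)\le(u/b)^{-s}$ on the cell. Averaging gives $\bar q/q(b)\ge1/(1+s)$ and, if $s<1$, also $\bar q/q(b)\le1/(1-s)$. Since $\beta>-1$ always, it follows that $|\beta|\le s$.

If $\alpha\beta<0$, then $q$ is not monotone on the cell. Hence $g$ takes both signs and $|\beta|\le s\le\omega$. In all cases, therefore,

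$$D''\ge-(2|\alpha|+|\beta|)\,\omega\chi^2.\tag{A.4}$$

*Step 2: cells near an end.* We claim that there are $r_0\in(0,\frac12)$ and $C_0$ such that $D''\ge-C_0\omega\chi^2$ for all cells contained in $[0,r_0]$. On such cells $|\beta|\le2M$.

If $a=0$, then $\bar g=\beta$ and $D''=\beta[g(b)-\bar g]y^2/b$, so the claim holds. If $a>0$ and $|\alpha|\le1$, it follows from (A.4). When $\gamma(0+)\ge0$, no other situation occurs for small $r_0$, because $q$ is then increasing near $0$ or has a finite positive limit.

It remains to treat $\gamma(0+)=-\rho<0$ with $\alpha<-1$. Choose $r_0$ so that $-2\rho\le g\le-\rho/2$ on $(0,r_0]$. Then $q(a)>2q(b)$, which forces $a/b\le\theta:=2^{-1/(2\rho)}$. Hence $\bar q/q(b)$ is at least the mean of $u^{-\rho/2}$ over $[\theta,1]$. This gives $\beta\le-c_0$ for some $c_0>0$ depending only on $\rho$. Decrease $r_0$ so that $\omega\le c_0/2$.

As $\alpha$ and $\beta$ are both negative, $a|\alpha|\le d|\bar g|\le2\rho b$. With $z=x-ay/b$, formula (A.3) yields

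$$D''\ge c_0|\alpha|\frac{z^2}a-\omega|\alpha|\Big(\frac{2z^2}a+\frac{2a}b\,\frac{y^2}b\Big)-\omega|\beta|\frac{y^2}b\ge-6\rho\,\omega\chi^2.$$

This proves the claim.

For $r\le r_0$, the oscillations of $g$ on the cells contained in $[0,r]$ add up to at most its variation on $(0,r]$, which tends to zero with $r$. The right end is treated by reflecting the law. We can thus fix $r<\frac12$ such that the cells contained in $[0,r]$ or $[1-r,1]$ contribute at least $-\eta\chi^2/2$ in total.

*Step 3: central cells.* On $[r/2,1-r/2]$ the function $\ln q$ is Lipschitz, so $|\alpha|+|\beta|=O(d)$. By (A.4) and bounded variation, any collection of cells in this interval contributes at least $-C_1\chi^2$ times the mesh, for some constant $C_1$. When the mesh is less than $r/2$, Steps 2 and 3 cover every cell. The second assertion of the lemma follows.

*Step 4: the remaining cells.* Each of them contains $[r/2,r]$ or $[1-r,1-r/2]$. There are thus at most two, and on them $d$ and $\bar q$ are bounded below.

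Suppose that $\gamma(0+)=-\rho<0$. As $a\to0$, the ratio $aq(a)/\int_a^rq$ tends to $0$ if $q$ is integrable near $0$. Otherwise it tends to $\rho-1$, by l'Hôpital's rule. Since $q(a)/|k(a)|=aq(a)/|g(a)|$, there are $\vartheta\in(0,1)$ and $r'<r/2$ such that

$$k(a)<0\quad\text{and}\quad q(a)/|k(a)|\le\vartheta\int_a^rq\qquad(0<a<r').$$

Call the endpoint $a$ *extreme* if $\gamma(0+)<0$, $0<a<r'$ and $\alpha<0$. Define extreme right endpoints by reflection, using a common $\vartheta$.

At an extreme left endpoint, $0<\alpha/k(a)\le\vartheta\int_a^rq/\bar q$. The analogous bound holds for $\beta/k(b)$ at an extreme right endpoint. These quantities therefore add up to at most $\vartheta d$. Write $\alpha x+\beta y=e+e'$, where $e$ collects the terms of the extreme endpoints. By Cauchy–Schwarz, $e^2/(\vartheta d)$ is at most the sum of the corresponding terms $\alpha k(a)x^2$ and $\beta k(b)y^2$ of (A.2).

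At an endpoint in $(0,1)$ which is not extreme, the coefficient $\alpha$ or $\beta$ is bounded. Moreover $|k(a)|x^2$ and $|k(b)|y^2$ are at most $M\chi^2$. Using $(e+e')^2\le e^2/\vartheta+e'^2/(1-\vartheta)$ in (A.2), we obtain $D''\ge-C_2\chi^2$ for a constant $C_2$. This proves the first assertion. ∎

### B. Proofs of results

**Proof of Proposition 1**

For a nondecreasing vector $v=(v_1,\dots,v_L)$, define

$$\Theta(v)=\sum_{l=2}^L(v_l-v_{l-1})\ln\frac{Q(v_l)-Q(v_{l-1})}{h_l},$$

where a term with $v_l=v_{l-1}$ is zero. Then $\Theta(u)=(u_L-u_1)H_U(S)$. The map $Q\circ F$ is the projection onto the support, so $Q(V_l)-Q(V_{l-1})\le y_l-y_{l-1}$. Consequently

$$(u_L-u_1)H_U(S+Z)=\mathrm E\sum_{l=2}^LP_l\ln\frac{y_l-y_{l-1}}{h_l}\ge\mathrm E\,\Theta(V).\tag{A.5}$$

Fix a realization of $V$, and put $\xi=V-u$ and $v=u+\tau\xi$. In case (b), $V_1=0$ and $V_L=1$ almost surely. For $0\le\tau<1$, the vector $v$ is a grid of the same case as $U$, with cell lengths $d_l=(1-\tau)h_l+\tau P_l$, and

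$$\Theta(v)=\sum_{l=2}^Ld_l\ln\frac{d_l}{h_l}+\sum_{l=2}^LD(v_{l-1},v_l)+\int_{v_1}^{v_L}\ln q.$$

As a function of $\tau$, this has a locally Lipschitz derivative on $[0,1)$. It is continuous at $\tau=1$, because by (A.1) the term of a collapsing cell is $O((1-\tau)|\ln(1-\tau)|)$. Let $\chi_0^2$ be the part of $\chi^2$ coming from $2\le l\le L$. Almost everywhere,

$$\frac{d^2\Theta}{d\tau^2}=\chi_0^2+\sum_{l=2}^LD_l''-k(v_1)\xi_1^2+k(v_L)\xi_L^2.$$

In case (b), the last two terms are absent and $\chi_0=\chi$. In case (a) their sum is always at least $-2M\chi^2$. Moreover, the vanishing of the density at both ends implies $\gamma(0+)<0<\gamma(1-)$. For small $\eta$, the sum of these two terms is thus at least $2\eta(\chi^2-\chi_0^2)$ whenever the mesh of $v$ is small. By Lemma 1, there are $\delta_1\in(0,1)$ and $C$ such that, in both cases,

$$\frac{d^2\Theta}{d\tau^2}\ge(1-2\eta)\chi_0^2+\eta\chi^2-C\chi^2\,\mathbf 1\{\max_ld_l>\delta_1\}.\tag{A.6}$$

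Assume $h\le\delta_1/2$. The indicator can then be nonzero only if $\tau>\delta_1/2$ and $\max_lP_l>\delta_1$. Next, $(P_l-h_l)^2/d_l\le P_l/\tau+h_l/(1-\tau)$, whence $(1-\tau)\chi^2\le1/\tau$. Finally,

$$\int_0^1(1-\tau)\frac{(P_l-h_l)^2}{d_l}\,d\tau=\ell(P_l,h_l).$$

Taylor's formula and (A.6) now give

$$\Theta(V)-\Theta(u)-\nabla\Theta(u)\cdot\xi\ \ge\ (1-2\eta)\sum_{l=2}^L\ell(P_l,h_l)+\eta\sum_{l=1}^{L+1}\ell(P_l,h_l)-C\ln\frac2{\delta_1}\,\mathbf 1\{\max_lP_l>\delta_1\}.$$

If $P_l>\delta_1$, then $\ell(P_l,h_l)\ge\ell(\delta_1,h)$, which tends to infinity as $h\to0$. For small $h$, half of the second sum therefore absorbs the last term. Take expectations, and use $\mathrm E\xi=0$, (A.5) and $u_L-u_1\le1$, to obtain (3.1). ∎

The proof of Proposition 2 requires three more lemmas.

**Lemma 2:** *In either case, $H_U(S)\to H(S)$ as $|U|\to0$.*

*Proof.* We have $(u_L-u_1)H_U(S)=\int_{u_1}^{u_L}\ln q+\sum_{l=2}^LD(u_{l-1},u_l)$. Also, $D(a,b)$ is at most $b-a$ times the oscillation of $\ln q$ on $[a,b]$. In case (a), (A.1) then bounds the sum by $M|U|$.

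In case (b), choose grid points $b\in[h,2h]$ and $b'\in[1-2h,1-h]$. The cells between them contribute at most $2Mh\ln(1/h)$. By concavity of the logarithm, those in $[0,b]$ contribute at most

$$D(0,b)\le b\ln\frac{Q(1)-Q(0)}b-\int_0^b\ln q,$$

which tends to zero. The cells in $[b',1]$ are treated likewise. ∎

From now on we add to $\mathcal F$ the reflections of its members, and rescale every member to have entropy $H_0=\frac12\ln(2\pi e)$. In proving (3.2), we may then assume that the sources have laws in $\mathcal F$, that $\|\mathbf w\|=1$, and that $w_1\ge w_j\ge0$ for all $j$. Thus $t(\mathbf w)=1-w_1^2$.

**Lemma 3:** *There is $\kappa>0$ such that $H_U(\mathbf{wS})\ge H_0+\kappa t(\mathbf w)-o(1)$ as $h\to0$, uniformly in $K$, $\mathbf w$ and the choice of sources, at most one of which is Gaussian.*

*Proof.* We adapt Rioul's transport proof of the entropy power inequality [14]. Its use for stability estimates goes back to [2].

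Write $S_j=T_j(G_j)$, where $T_j=Q_{S_j}\circ\Phi$ and the $G_j$ are independent standard normal variables. The variables $A_j=T_j'(G_j)$ are positive and independent, and $\mathrm E\ln A_j=H(S_j)-H_0=0$. By the arithmetic-geometric mean inequality, $\mathrm E\ln[(A_i+A_j)/2]>0$ for $i\ne j$, unless $A_i=A_j$ almost surely. Such an equality would make both variables constant, and hence both sources Gaussian. Let $\kappa>0$ be the least of these expectations over pairs of laws in $\mathcal F$, possibly equal, which are not both Gaussian.

For $R>1$, put $\Sigma_R=\sum_jw_j^2\min(A_j,R)$. The expectation $\mathrm E\ln\Sigma_R$ is concave in the probability vector $p=(w_j^2)_j$. With $s=\min\{1,2t(\mathbf w)\}$ we can write $p=(1-s)\mathbf e_1+sp'$, where $p'$ is a probability vector with entries at most $\frac12$. Such a vector is a convex combination of the midpoints $(\mathbf e_i+\mathbf e_j)/2$, $i\ne j$. Monotone convergence at the vertices and midpoints gives

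$$\mathrm E\ln\Sigma_R\ge\kappa t(\mathbf w)-\epsilon_R,\tag{A.7}$$

where $\epsilon_R$ depends only on $R$ and $\mathcal F$ and tends to zero as $R\to\infty$.

Let $Y=\mathbf{wS}$ and $G=\sum_jw_jG_j$. The variable $G$ is standard normal and independent of the residuals $G_j-w_jG$. Given these residuals, $Y$ is an increasing function of $G$ with derivative $\Sigma=\sum_jw_j^2A_j\ge\Sigma_R$.

Let $\bar f$ be equal to $h_l/[Q_Y(u_l)-Q_Y(u_{l-1})]$ between these two quantiles, for $2\le l\le L$, and to zero elsewhere. The event $\mathcal E=\{\bar f(Y)>0\}$ has probability $u_L-u_1$. A change of variable gives

$$\mathrm E[\bar f(Y)\Sigma/\varphi(G)]\le\int\bar f=P(\mathcal E).$$

By Jensen's inequality conditionally on $\mathcal E$,

$$H_U(Y)=-\mathrm E[\ln\bar f(Y)\mid\mathcal E]\ge\mathrm E[\ln\Sigma_R-\ln\varphi(G)\mid\mathcal E].$$

Since $\Sigma_R\le R$, we deduce that

$$P(\mathcal E)H_U(Y)\ge\mathrm E\ln\Sigma_R+H_0-P(\mathcal E^c)\ln R-\mathrm E[-\ln\varphi(G);\mathcal E^c].$$

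Now $P(\mathcal E^c)\le2h$. Apply (A.7), let $h\to0$, and then let $R\to\infty$. ∎

For $S$ with a law in $\mathcal F$, put $I=1/q=f\circ Q$. Define the Fisher information by $J(S)=\int_0^1I'^2$ if $I$ tends to zero at both ends, and by $J(S)=\infty$ otherwise. We shall use

$$J(S)\operatorname{var}(S')>1\quad\text{for laws in }\mathcal F\text{ which are not both Gaussian},\tag{A.8}$$

where infinite values are allowed. Indeed, $\operatorname{var}(S')\ge1$ with equality only in the Gaussian case, by the maximum entropy property. The same holds for $J(S)$ by Stam's inequality [17], for which we include a proof that needs no moment.

Let $I_0=\varphi\circ\Phi^{-1}$, so that $I_0''=-1/I_0$ and $\int I_0'^2=1$. If $J(S)<\infty$, then $I(u)^2\le J(S)\min(u,1-u)$. We may thus integrate by parts to get

$$\sqrt{J(S)}\ge\int I'I_0'=\int I/I_0\ge\exp\int\ln(I/I_0)=1.$$

Equality forces $I=I_0$.

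**Lemma 4:** *Fix $S$ with a law in $\mathcal F$, and a subset $\mathcal F'\subset\mathcal F$ whose least variance is $\sigma^2\le\infty$. Consider a sequence of grids with $h\to0$ and a sequence of finite sums $Z=\sum_jz_jS_j$. Assume that the $S_j$ have laws in $\mathcal F'$ and are independent of each other and of $S$, and that $0<\epsilon^2=\sum_jz_j^2\to0$. Then*

$$\liminf\ \epsilon^{-2}[H_U(S+Z)-H_U(S)]\ge\tfrac12J(S)\sigma^2.$$

*Proof.* We may pass to a subsequence along which the ratio converges to its lower limit, and assume this limit finite. By (3.1), $\sum_{l=1}^{L+1}m_l\to0$. Pinsker's inequality then gives $\max_l\mathrm E(V_l-u_l)^2\to0$.

Fix $0<a_1<\dots<a_\nu<1$ and choose grid points $u_{l(i)}\to a_i$. Then $y_{l(i)}-Z\to Q(a_i)$ in probability. Translating $Z$ to have median zero changes nothing in the statement. After this translation, $Z\to0$ in probability and $y_{l(i)}\to Q(a_i)$. Choose $r\to0$ such that $P(|Z|\le r)\to1$. Let $Z'$ be an independent copy of $Z$, built from copies $S_j'$ of the $S_j$, and let $\mathcal E=\{|Z|\le r,\ |Z'|\le r\}$. We first show that

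$$\liminf\ \epsilon^{-2}\,\mathrm E[(Z-Z')^2;\mathcal E]\ge2\sigma^2.\tag{A.9}$$

Put $\Delta_j=S_j-S_j'$ and $T=\sum_jz_j\Delta_j\mathbf 1\{|\Delta_j|\le R\}$, and write $Z-Z'=T+T'$. Exchanging $S_j$ and $S_j'$ for all $j$ with $|\Delta_j|>R$ preserves the joint law. It fixes $T$, changes the sign of $T'$, and maps $\mathcal E$ to an event $\mathcal E^*$ of the same probability. Since $(T+T')^2+(T-T')^2\ge2T^2$ and $\mathrm ET^4\le3R^4\epsilon^4$,

$$\mathrm E[(Z-Z')^2;\mathcal E]\ge\mathrm E[T^2;\mathcal E\cap\mathcal E^*]\ge\mathrm ET^2-R^2\epsilon^2\sqrt{6P(\mathcal E^c)}.$$

Here $\mathrm ET^2=\sum_jz_j^2\,\mathrm E[\Delta_j^2;|\Delta_j|\le R]$. Taking the lower limit for fixed $R$, and then letting $R\to\infty$, proves (A.9).

Now merge the cells between $u_{l(i-1)}$ and $u_{l(i)}$. Put

$$\Pi(z)=F(y_{l(i)}-z)-F(y_{l(i-1)}-z),\qquad p=\mathrm E\,\Pi(Z).$$

By the log-sum inequality, the $m_l$ of the merged cells add up to at least $\mathrm E\,\ell(\Pi(Z),p)$. We have $p\to a_i-a_{i-1}$. Uniformly on $|z|\le r$, we also have $\Pi(z)-p\to0$ and $\Pi'(z)\to I(a_{i-1})-I(a_i)$. Hence

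$$\mathrm E\,\ell(\Pi(Z),p)\ge\frac{1-o(1)}{2p}\,\mathrm E[(\Pi(Z)-p)^2;|Z|\le r]\ge\frac{1-o(1)}{4p}\,\mathrm E[(\Pi(Z)-\Pi(Z'))^2;\mathcal E].$$

Combining the mean value theorem with (A.9), and summing over $i$, we obtain

$$\liminf\ \epsilon^{-2}\sum_{l=2}^Lm_l\ge\frac{\sigma^2}2\sum_{i=2}^\nu\frac{[I(a_i)-I(a_{i-1})]^2}{a_i-a_{i-1}}.$$

By Fatou's lemma, the supremum of the last sum over partitions is at least $\int_0^1I'^2$. In case (b), the cells below $u_{l(1)}$ and above $u_{l(\nu)}$ can be merged in the same way. They add $I(a_1)^2/a_1$ and $I(a_\nu)^2/(1-a_\nu)$ to the sum, and these terms are unbounded unless $I$ tends to zero at both ends. In both cases the supremum is thus at least $J(S)$. Apply (3.1) and let $\eta\to0$. ∎

**Proof of Proposition 2**

Choose $\lambda>1$ strictly smaller than all the products in (A.8), and $c$ with $0<2c<\min\{\kappa,(\lambda-1)/2\}$. Write $t=t(\mathbf w)$. We claim that, for $|U|$ small enough depending only on $\mathcal F$,

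$$H_U(\mathbf{wS})\ge H_U(S_1)+2ct.\tag{A.10}$$

Otherwise there is a sequence of counterexamples with $|U|\to0$, in which $K$ may vary. Each has $t>0$. Along a subsequence, the law of $S_1$ is fixed and $t\to t_0$.

If $t_0>0$, Lemmas 2 and 3 give $\liminf[H_U(\mathbf{wS})-H_U(S_1)]\ge\kappa t_0>2ct_0$, a contradiction.

If $t_0=0$, write $\mathbf{wS}=w_1(S_1+Z)$. The coefficients of $Z$ have sum of squares $\epsilon^2=t/(1-t)\to0$. Apply Lemma 4, with $\mathcal F'$ the non-Gaussian members of $\mathcal F$ if $S_1$ is Gaussian, and $\mathcal F'=\mathcal F$ otherwise. Since $\ln w_1=-\frac12\ln(1+\epsilon^2)$, we eventually have

$$H_U(\mathbf{wS})-H_U(S_1)\ge\tfrac12\lambda\epsilon^2-\tfrac12\ln(1+\epsilon^2)\ge\tfrac12(\lambda-1)t>2ct.$$

This is again a contradiction, so (A.10) holds.

By Lemma 2, we also have $N_U(S_j)\le(1+2c)N_U(S_1)$ for all $j$ when $|U|$ is small. Hence

$$\tfrac12\ln\sum_jw_j^2N_U(S_j)\le H_U(S_1)+\tfrac12\ln(1+2ct)\le H_U(S_1)+ct.$$

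Together with (A.10) this proves (3.2), and (3.3) follows from (2.2). The right side of (3.3) vanishes only if each row of the invertible matrix $\mathbf{BA}$ has a single nonzero entry, that is, only if $\mathbf B$ is separating. ∎

**Proof of Proposition 3**

Let $S$ have the Student law with three degrees of freedom, and let $G$ be centered Gaussian with the same variance. Choose $\theta>0$ with $H(S)+2\theta/3>H(G)$. For large $m$, take the levels $1/m,\dots,(m-1)/m$ together with $u_1=1-u_L=e^{-\theta m}$. Then $h=1/m$ and $|U|=2\theta$.

Since $|Q_S(u)|$ is of order $u^{-1/3}$ near $0$, the first and last terms of $H_U(S)$ each tend to $\theta/3$ as $m\to\infty$. Those of $H_U(G)$ tend to zero. By Lemma 2, the remaining terms add up in the limit to $H(S)$ and $H(G)$ respectively. Thus $H_U(S)>H_U(G)$ for all large $m$.

Fix such an $m$, and let $\mathbf{BA}$ be an orthogonal matrix with entries $\pm K^{-1/2}$, where $K$ is a power of two. Every output has the law of $K^{-1/2}\sum_jS_j$. By the central limit theorem, its quantiles at the grid levels converge to those of $G$. Hence $C_d(\mathbf B)<C_d(\mathbf A^{-1})$ for large $K$. ∎

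**Proof of Proposition 4**

(i) Let $Y=\sum_jY_j$, where the $Y_j=w_jS_j$ are the nonzero terms of an output. Put $a=Q_Y(\frac12)-Q_Y(0)$ and $b=Q_Y(1)-Q_Y(\frac12)$, so that $N_U(Y)=4ab$. Define $a_j,b_j>0$ in the same way for $Y_j$.

The ends of the supports add, so $a+b=\sum_j(a_j+b_j)$. Moreover, almost surely,

$$Y-Q_Y(0)\ge Y_j-Q_{Y_j}(0),\qquad Y-Q_Y(1)\le Y_j-Q_{Y_j}(1).$$

Taking medians gives $a\ge a_j$ and $b\ge b_j$. Therefore

$$\sum_ja_jb_j=\sum_j\frac{a_j+b_j}{1/a_j+1/b_j}\le\frac{\sum_j(a_j+b_j)}{1/a+1/b}=ab.$$

If there are at least two terms, then $a_j+b_j<a+b$, and the inequality is strict. The conclusion follows from (2.2).

(ii) The grid has two consecutive points $a<b$ in $(0,1)$. Choose $\zeta>0$ smaller than the distance between any two distinct points of $U\cup\{0,1\}$. Let $S_1$ have $q=\epsilon$ on $[a-\zeta,b]$, $q=\epsilon/2$ on $(b,b+\zeta]$, and $q=1$ elsewhere. Let $S_2$ be uniform on $[-1,1]$, and put $Y=S_1+\epsilon\zeta S_2/4$.

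The distribution function $F$ of $S_1$ is affine within distance $\epsilon\zeta$ of $Q(a)$, so $Q_Y(a)=Q(a)$. Near $Q(b)$ we have $F(Q(b)+\epsilon s)=b+s+s^+$ for $|s|\le\zeta/2$. Thus

$$F_Y(Q(b)+\epsilon s)=b+s+\mathrm E(s-\zeta S_2/4)^+\qquad(|s|\le\zeta/4).$$

It follows that $Q_Y(b)=Q(b)-\epsilon s_0$, with $s_0\in(0,\zeta/4)$ independent of $\epsilon$. The spacing of the cell $[a,b]$ is therefore multiplied by the constant $1-s_0/(b-a)<1$. All other spacings are bounded below and change by $O(\epsilon)$. Hence $H_U(Y)<H_U(S_1)$ for small $\epsilon$. The triangular transformation $(S_1,S_2)\mapsto(Y,S_2)$ has determinant one, so it does strictly better than every separating matrix.

Finally, approximate the functions $q$ of both sources in $L^1$ by smooth positive functions equal to $[u(1-u)]^{-1/2}$ near the ends. The resulting laws are regular and bounded, and their densities vanish at both ends. Their quantile functions, and hence that of $Y$, converge uniformly to the original ones. The strict inequality is therefore preserved. ∎

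**Proof of Proposition 5**

Rescale the sources to have entropy $H_0$, and the rows $\mathbf w_i$ to have unit norm. We use two known results.

* Half-spaces of $\mathbb R^K$ have VC dimension $K+1$. Hence, with probability at least $1-e^{-s}$, the empirical distribution functions of all projections $\mathbf{wS}$ are uniformly within $\zeta=C_0\sqrt{(K+s)/n}$ of the true ones, where $C_0$ is an absolute constant. This follows from [5, Chapter 3], by the VC entropy bound and the bounded differences inequality.
* If independent variables have densities bounded by $b$, then any combination of them with a unit coefficient vector has a density bounded by $\sqrt2\,b$ [15, Theorem 1.2].

In case (a) the source densities are bounded, so all outputs have densities bounded by some $\Lambda$ depending only on $\mathcal F$. Since $t\le1$, we may assume $\zeta$ small. All constants below depend only on $\mathcal F$ and $U$.

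Work on the above event. For an output $Y=\mathbf{wS}$, put $\hat u_l=F_Y(Y_{(n_l)})$. These levels are within $O(\zeta)$ of both $u_l$ and $n_l/n$. They therefore form a grid $\hat U$ of case (a) with $|\hat U|\le\delta$. As $F_Y$ is strictly increasing on its support, $Y_{(n_l)}=Q_Y(\hat u_l)$. The numbers

$$\ln\frac{\Lambda\,[Y_{(n_l)}-Y_{(n_{l-1})}]}{\hat u_l-\hat u_{l-1}}$$

are nonnegative. Up to $O(\zeta)$, the quantities $\hat H(Y)+\ln\Lambda$ and $H_{\hat U}(Y)+\ln\Lambda$ are weighted means of these numbers, with weights in ratio $1+O(\zeta)$. Thus

$$\hat H(Y)+\ln\Lambda\ge[1-O(\zeta)]\,[H_{\hat U}(Y)+\ln\Lambda]-O(\zeta).$$

Inequality (3.2) holds for all fine grids, symmetric or not, so it applies to $\hat U$. Also $H_{\hat U}(\pm S_j)=H_U(S_j)+O(\zeta)$, by the smoothness of the finitely many source quantile functions. We obtain

$$\hat H(\mathbf{wS})\ge\tfrac12\ln\sum_jw_j^2N_U(S_j)+c\,t(\mathbf w)-O(\zeta),\qquad\hat H(S_j)=H_U(S_j)+O(\zeta).$$

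Hadamard's inequality, as in (2.2), then yields $\hat C_d(\mathbf B)-\hat C_d(\mathbf A^{-1})\ge c\sum_it(\mathbf w_i)-O(K\zeta)$, which proves the result. ∎

## REFERENCES

[1] Comon, P. "Independent component analysis, a new concept?" *Signal Processing* **36**, 287–314, 1994.

[2] Courtade, T. A., Fathi, M., Pananjady, A. "Wasserstein stability of the entropy power inequality for log-concave densities." arXiv:1610.07969, 2016.

[3] Cruces, S. "Bounded component analysis of linear mixtures: a criterion of minimum convex perimeter." *IEEE Trans. SP* **58**, 2141–2154, 2010.

[4] Csörgő, M., Révész, P. "Strong approximations of the quantile process." *Ann. Statist.* **6**, 882–894, 1978.

[5] Devroye, L., Lugosi, G. *Combinatorial Methods in Density Estimation.* Springer, 2001.

[6] Jha, A., Besserve, M., Buchholz, S. "Linear independent component analysis via optimal transport." arXiv:2607.14081, 2026.

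[7] Laplante, F., Ambroise, C., Humbert, P. "Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian." arXiv:2607.12832, 2026.

[8] Learned-Miller, E. G., Fisher, J. W. "ICA using spacings estimates of entropy." *J. Mach. Learn. Res.* **4**, 1271–1295, 2003.

[9] Pham, D. T. "Blind separation of instantaneous mixture of sources via an independent component analysis." *IEEE Trans. SP* **44**, 2768–2779, 1996.

[10] Rioul, O., Zamir, R. "Equality in the matrix entropy-power inequality and blind separation of real and complex sources." arXiv:1901.06905, 2019.

[11] Pham, D. T. "Blind separation of instantaneous mixture of sources based on order statistics." *IEEE Trans. SP* **48**, 363–375, 2000.

[12] Pham, D. T. "Contrast functions for blind separation and deconvolution of sources." *Proc. ICA 2001*, San Diego, 2001.

[13] Pham, D. T., Vrins, F. "Discriminacy of the minimum range approach to blind separation of bounded sources." *Proc. ESANN 2006*, 377–382.

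[14] Rioul, O. "Yet another proof of the entropy power inequality." *IEEE Trans. Inf. Theory* **63**, 3595–3599, 2017.

[15] Rudelson, M., Vershynin, R. "Small ball probabilities for linear images of high-dimensional distributions." *Int. Math. Res. Not.*, 9594–9617, 2015.

[16] Samworth, R. J., Yuan, M. "Independent component analysis via nonparametric maximum likelihood estimation." *Ann. Statist.* **40**, 2973–3002, 2012.

[17] Stam, A. J. "Some inequalities satisfied by the quantities of information of Fisher and Shannon." *Information and Control* **2**, 101–112, 1959.

[18] Vrins, F., Lee, J. A., Verleysen, M. "A minimum-range approach to blind extraction of bounded sources." *IEEE Trans. Neural Networks* **18**, 809–822, 2007.
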